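# Counting fixed-margin matrices up to relabelling: a conditional limit to polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrices with specified row and column sums can be counted in polynomial time when the column sums are bounded. We ask whether this remains possible when matrices that differ by row and column permutations are identified. Call the margins *k-thin* if at most $k$ of them exceed $k$. We prove that the equivalence classes can be counted in polynomial time on $k$-thin margins, for every fixed $k$, if and only if every #P function can be computed in time $2^{O(\text{input length})}$. In particular, unless $\mathrm{NP}\subseteq\mathrm E$, some fixed $k$ admits no polynomial algorithm, even when every column sum is 2. The equivalence holds for binary matrices, for nonnegative integer matrices, for simple graphs with thin degree sequences, and for isomers over a fixed list of elements with arbitrary valences.

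## 1. A motivating example

There are 90 binary $4\times4$ matrices with all margins equal to 2. A statistic that ignores the names of the rows and columns takes at most two values on them, because they fall into two classes under relabelling. One class consists of the 18 matrices made of two $2\times2$ blocks of ones, and the other contains the remaining 72. Dividing 90 by the $4!\,4!=576$ relabellings does not give the number of classes, since these matrices have symmetries.

Counting such classes is an old problem in chemistry. Represent a molecule by a binary matrix with one row per atom and one column per bond. The row sums are the valences, and every column sum is 2. An isomer is a class of connected matrices under permutations of the bonds and of atoms of the same element. For instance, $\mathrm C_4\mathrm H_{10}$ has two.

For the labelled matrices, Miller and Harrison (2013) gave a recursion that groups together columns with equal sums. It runs in polynomial time whenever the column sums are bounded. Since that recursion already exploits symmetry, one might expect it to combine with Burnside's lemma and count the classes in polynomial time too. We show that such an algorithm would give a drastic shortcut for every problem in #P.

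## 2. Overview

Let $N^\circ(\mathbf p,\mathbf q)$ be the number of binary matrices with row sums $\mathbf p$ and column sums $\mathbf q$, counted up to row and column permutations. Let $M^\circ(\mathbf p,\mathbf q)$ be the corresponding number for matrices over $\mathbb N=\{0,1,\dots\}$. When every column sum is 2, these are the numbers of unlabelled multigraphs with degree sequence $\mathbf p$, with loops forbidden for $N^\circ$ and allowed for $M^\circ$. A loop adds 2 to the degree.

Given a finite list of elements, each with a positive valence, an *isomer* is an isomorphism class of connected loopless multigraphs in which each vertex is assigned an element and has that element's valence as its degree.

A list of margins or degrees is *$k$-thin* if at most $k$ entries exceed $k$. Its *size* $n$ is the number of entries plus their sum. Running times for counting problems are measured in terms of $n$.

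Let FE be the class of functions computable on input $\chi$ in deterministic time $2^{O(|\chi|)}$, and let E be the corresponding class of languages. The inclusion $\#\mathrm P\subseteq\mathrm{FE}$ would mean, for example, that efficiently checkable witnesses of length $|\chi|^{100}$ can always be counted in time $2^{O(|\chi|)}$. It implies $\mathrm{NP}\subseteq\mathrm E$. Its failure is unproved, and would imply $\mathrm{FP}\ne\#\mathrm P$. We show that this inclusion is exactly the condition for polynomial-time counting on thin margins.

Section 3 explains the idea and states the results, and Section 4 gives applications. Section 5 reduces #P to the counting problems. Section 6 gives the reduction in the opposite direction.

### 2.1. Previous work

Formulas for the number of classes go back to Redfield (1927), Pólya (1937) and Read (1959); see Harary and Palmer (1973). They sum over the cycle types of a permutation, of which there are superpolynomially many.

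For labelled objects, Gessel (1990) proved P-recursiveness for regular graphs and matrices of fixed degree. Miller and Harrison (2013, Theorem 3.3) obtained polynomial time for bounded column sums and arbitrary row sums. With unrestricted unary margins, labelled counting is #P-complete [Liu and Meng (2026), who also report independent work of Panova]. That result concerns a different regime from ours: with column sums 2, the labelled problem is polynomial.

For unlabelled objects, Pak (2018, Conjecture 1.5) conjectured that $k$-regular graphs can be counted in polynomial time for every fixed $k$. Cheng and Xu (2026) give an $\exp(O(\sqrt n))$ algorithm for fixed degree. Quasi-polynomial algorithms for bounded-degree graphs appear in arXiv:2612.23890. Goldberg and Jerrum (1999) sample molecules of bounded valence in polynomial time without counting them. We know of no earlier superpolynomial lower bound, even a conditional one, for thin margins or for a fixed list of elements.

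Several tools used below are classical. These include the suppression of vertices of degree two, reduction by interpolation [Valiant (1979)], and the encoding of computations by tilings [see van Emde Boas (1997)]. Expressing a sum over unlabelled graphs as a Gaussian expectation, with one variable for each cycle length, is an idea found in Getzler and Kapranov (1998).

## 3. Main results

### 3.1. Idea of the reduction

Burnside's lemma leads to graphs fixed by a permutation. In such a graph, a cycle of $\ell$ vertices can be joined to a cycle of $3\ell$ vertices, or of $5\ell$ vertices, without making any degree large. Thus, for fixed primes $\pi_1,\dots,\pi_D$, the cycle lengths
$$\pi^P=\pi_1^{P_1}\cdots\pi_D^{P_D},\qquad P\in\mathbb N^D,$$
form a $D$-dimensional grid whose neighbouring points interact. Placing one cycle at each point of a box of side $W$ uses only $2^{O(W)}$ vertices. The box has $W^D$ points, which is enough room to record a long computation.

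The difficulty is to cancel every other term of Burnside's sum, given only the total. We do this in four steps.

1. A bounded number of vertices of large degree, called *hubs*, are made distinguishable.
2. Weighting the hubs by roots of unity makes ordinary vertices behave like coloured vertices, with positive or negative multiplicities.
3. Coloured vertices of degree two select which lengths of edge orbits survive.
4. The surviving terms are arranged to be tilings of a box.

### 3.2. Reductions and bounds

We consider the following families of problems, each with a fixed parameter.

- **(A)** Compute $N^\circ(\mathbf p,\mathbf q)$ for $k$-thin margins.
- **(B)** Compute $M^\circ(\mathbf p,\mathbf q)$ for $k$-thin margins.
- **(C)** Count the unlabelled simple graphs with a given $k$-thin degree sequence.
- **(D)** For a fixed list of elements, count the isomers with given numbers of atoms.

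**Theorem 3.1 (Reduction).** *Let $f\in\#\mathrm P$, and choose any one of the families (A)–(D). For a suitable fixed parameter, $f(\chi)$ can be computed in time $2^{O(|\chi|)}$ using queries of size $2^{O(|\chi|)}$ to that problem. In (A) and (B), all column sums in the queries equal 2.*

**Theorem 3.2 (Converse).** *For every fixed parameter, each of (A)–(D) can be solved in time polynomial in $n$ using queries of length $O(\log n)$ to a single #P function.*

Together these give the main result.

**Theorem 3.3 (Characterization).** *For each of the families (A)–(D), the following are equivalent:*

1. *the problem has a polynomial-time algorithm for every fixed value of its parameter;*
2. $\#\mathrm P\subseteq\mathrm{FE}$.

*The equivalence remains true in (A) and (B) when all column sums are required to be 2.*

The exponent of the polynomial in statement 1 may depend arbitrarily on the parameter.

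## 4. Applications

### 4.1. Matrices and isomers

Suppose that $\#\mathrm P\not\subseteq\mathrm{FE}$, as is the case if $\mathrm{NP}\not\subseteq\mathrm E$. Then there is a fixed $k$ for which, on $k$-thin margins with column sums 2, the matrices can be counted in polynomial time but their classes cannot. Likewise, there is a fixed list of elements whose isomers cannot be counted in polynomial time. The valences in our construction are very large, so this says nothing about the particular elements of organic chemistry.

Evaluating the #P function in Theorem 3.2 by exhaustive search takes time $\exp((\log n)^{O(1)})$, with an exponent depending on the parameter. Theorem 3.1 indicates that this dependence is needed. If one constant $\gamma\ge1$ gave time $\exp(O((\log n)^\gamma))$ for all values of the parameter, then every #P function would be computable in time $2^{O(|\chi|^\gamma)}$.

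### 4.2. Regular graphs

By Theorem 3.2, Pak's conjecture follows from $\#\mathrm P\subseteq\mathrm{FE}$, so a disproof would separate FP from #P. By Theorem 3.1, a proof that extended to thin degree sequences would establish $\mathrm{NP}\subseteq\mathrm E$.

We do not decide the conjecture itself, even conditionally. Our reduction uses either a bounded number of large degrees or several elements of valence one. The uncoloured problem with *all* degrees bounded remains open.

## 5. Proof of the reduction

Fix one of three graph models, with edge series $\kappa$ and loop series $\kappa_0$ as follows.

| Model | Problems | $\kappa(x)$ | $\kappa_0(x)$ |
|---|---|---|---|
| Loopless multigraphs | (A), (D) | $1/(1-x)$ | $1$ |
| Multigraphs with loops | (B) | $1/(1-x)$ | $1/(1-x)$ |
| Simple graphs | (C) | $1+x$ | $1$ |

Call a power series in a fixed number of variables *accessible* if its coefficients of total degree at most $R$ can be computed in time $R^{O(1)}$, using queries of size $R^{O(1)}$ to the chosen problem with some fixed parameter. All arithmetic takes place in a fixed cyclotomic field. We write $I(\cdot)$ for an indicator and $[x^i]$ for coefficient extraction.

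### 5.1. Burnside series

Consider a permutation of the vertices with cycle lengths $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$. Let $x_\alpha$ mark the common degree of the vertices in cycle $\alpha$. The vertex pairs between cycles $\alpha$ and $\beta$ form $g=\gcd(\ell_\alpha,\ell_\beta)$ orbits of size $L=\operatorname{lcm}(\ell_\alpha,\ell_\beta)$. Hence the invariant graphs have generating function
$$
\Phi_{\boldsymbol\ell}(\mathbf x)=\prod_{\alpha<\beta}\kappa\bigl(x_\alpha^{L/\ell_\alpha}x_\beta^{L/\ell_\beta}\bigr)^{g}\;
\prod_\alpha\kappa_0(x_\alpha^2)\,\kappa(x_\alpha^2)^{\lfloor(\ell_\alpha-1)/2\rfloor}\kappa(x_\alpha)^{I(2\mid\ell_\alpha)}. \tag{1}
$$
Given a weight $w_i(\ell)$ for each degree $i$ and cycle length $\ell$, put
$$
Z(w)=\sum_{m\ge0}\frac1{m!}\sum_{\boldsymbol\ell,\mathbf i}\ \prod_{\alpha=1}^m\frac{w_{i_\alpha}(\ell_\alpha)}{\ell_\alpha}\ [\mathbf x^{\mathbf i}]\Phi_{\boldsymbol\ell}(\mathbf x). \tag{2}
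$$
Suppose the vertices have colours, each with a prescribed degree and its own variable $s$. If $w_i(\ell)$ is the sum of $s^\ell$ over the colours of degree $i$, then Burnside's lemma says that $Z(w)$ counts isomorphism classes of coloured graphs. We also use (2) for other weights.

One variable $z$ is distinguished, and it always enters $w_i(\ell)$ only through $z^\ell$. Write
$$\mathcal L(w)=[z^1]\log Z(w).$$

**Lemma 5.1 (Large primes).** *Suppose $w_i=0$ for $i>d$, and let $r>d$ be prime. Then $\mathcal L(w)$ does not depend on the weights $w_i(\ell)$ with $r\mid\ell$.*

*Proof.* If $r\mid\ell_\alpha$ and $r\nmid\ell_\beta$, then $L/\ell_\beta\ge r>d$, so the factor of (1) joining these cycles can be replaced by 1. Thus (2) is the product of a series over lengths prime to $r$ and a series over multiples of $r$. The logarithm of the second factor involves $z$ only through $z^r$. ∎

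### 5.2. Distinguishing the hubs

Fix $k\ge3$ and $c\ge1$. Consider graphs with unlabelled *ordinary* vertices of degrees $1,\dots,k$, together with $c$ labelled hubs. An ordinary vertex of degree $a$ has weight $s_a$, and hub $i$ has weight $y_i^{\deg(i)}$. Let $F(\mathbf s,\mathbf y)$ count those graphs in which no edge or loop has both ends at hubs. Applying Burnside's lemma to the ordinary vertices gives
$$
F=Z(\widetilde w),\qquad \widetilde w_i(\ell)=\sum_{a=1}^k s_a^\ell\,[x^{a-i}]\prod_{j=1}^c\kappa(y_j^\ell x). \tag{3}
$$

**Lemma 5.2 (Hubs).** *The series $F$ is accessible.*

*Proof.* For (D), take one element of each valence $a\le k$, with weight $s_a$, and $c$ further elements of valence one, with weights $y_i$. The series for all graphs is obtained from the series for connected graphs by the multiset construction. It equals $F\prod_{i\le j}(1-y_iy_j)^{-1}$, because a bond to an atom of weight $y_i$ plays the role of an edge to hub $i$. This proves the lemma for (D).

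For (A)–(C), let
$$G=F\prod_{i<j}\kappa(y_iy_j)\prod_i\kappa_0(y_i^2),$$
which counts all graphs with labelled hubs. It suffices to compute $G$. A query gives $[\mathbf s^{\boldsymbol\alpha}\mathbf y^{\boldsymbol\beta}]G$ whenever the $\beta_i$ are distinct and exceed $k$, since the degrees then identify the hubs. We recover the other coefficients by interpolation.

Put $t=s_1$ and $u=s_2$. Fix a monomial of degree at most $R$ in $s_3,\dots,s_k$, and let $G_*(t,u,\mathbf y)$ be its coefficient in $G$. With $(u)_j=\prod_{m=1}^j(1-u^m)$, Euler's identities are
$$
E(x):=\prod_{m\ge0}\frac1{1-u^mx}=\sum_{j\ge0}\frac{x^j}{(u)_j},\qquad
\frac1{E(x)}=\sum_{j\ge0}\frac{u^{j(j-1)/2}(-x)^j}{(u)_j}. \tag{4}
$$

Remove every path that starts at a hub, passes only through ordinary vertices of degree two, and ends at a hub or at an ordinary leaf. Keep the hubs themselves, and in the simple model also keep the direct edges between hubs. This gives
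$$
G_*=\Theta\cdot\prod_iE(ty_i)\cdot\sum_{\boldsymbol\gamma}f_{\boldsymbol\gamma}(t,u)\mathbf y^{\boldsymbol\gamma},\qquad
\Theta=\prod_{i<j}E(u^{m_1}y_iy_j)\prod_iE(u^{m_0}y_i^2).
$$
Here $(m_0,m_1)$ is $(0,0)$ for multigraphs with loops, $(1,0)$ for loopless multigraphs, and $(2,1)$ for simple graphs. Each remaining edge at a hub is either a retained direct edge or the start of a path to an ordinary vertex of degree at least three. Therefore $\gamma_i\le B:=kR+c$.

Let $\varphi_j(X)=\prod_{m=0}^{j-1}(1-u^{-m}X)$. If every $\beta_i\ge B$, then (4) gives
$$
t^{-|\boldsymbol\beta|}\prod_i(u)_{\beta_i}\cdot[\mathbf y^{\boldsymbol\beta}]\,\Theta^{-1}G_*
=\sum_{\boldsymbol\gamma}t^{-|\boldsymbol\gamma|}f_{\boldsymbol\gamma}\prod_i\varphi_{\gamma_i}(u^{\beta_i}). \tag{5}
$$
Let $\beta_i$ range over $i\Delta,\dots,i\Delta+B$, where $\Delta\ge B$. The resulting linear system is a tensor product of $c$ square matrices over $\mathbb Z[u]$. Each is nonsingular, since $\varphi_j$ has degree exactly $j$ and the evaluation points are distinct. Each determinant has degree $O(B^2\Delta)$. By Cramer's rule, to find the $f_{\boldsymbol\gamma}$ through degree $R$ it suffices to know the left sides through $t^R$ and $u^T$, where $T=O(B^2\Delta)$.

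By the second identity in (4), $\Theta^{-1}$ modulo $u^{T+1}$ has degree $O(\sqrt T)=O(B\sqrt\Delta)$ in each $y_i$. Take $\Delta$ to be a large constant multiple of $B^2$, so that this degree is less than $\Delta-B-k$. The left sides of (5) then use only coefficients of $G_*$ whose $y_i$-exponent lies in
$$\bigl((i-1)\Delta+B+k,\ i\Delta+B\bigr].$$
These intervals are disjoint and lie above $k$, so every such coefficient is given by a query. The number of queries, their sizes, and the cost of solving (5) are all $R^{O(1)}$. ∎

### 5.3. Colours with signs

A *letter* is a root of unity times a nonconstant monomial in a fixed set of variables.

**Lemma 5.3 (Signed colours).** *Let $d\ge3$, and let $J>d+1$ be prime. Suppose $w_i=0$ for $i>d$, and*
$$
w_i(\ell)=I(i=2)\,v^\ell+J\sum_\nu n_{i\nu}\,\mu_{i\nu}^\ell\qquad(0\le i\le d),
$$
*where $v$ is one of the variables, the sums are finite, the $n_{i\nu}$ are integers, and the $\mu_{i\nu}$ are letters. Then $\mathcal L(w)$ is accessible.*

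*Proof.* We specialize the variables in (3), using a new variable $y$. The number $k$ is determined below by $w$ and $J$ alone. Let $r>k$ be prime. By Lemma 5.1 we need only consider lengths with $r\nmid\ell$. Let $\zeta$ and $\zeta_r$ be primitive roots of unity of orders $J$ and $r$.

*The hubs.* Write $X=y^\ell x$. A hub of weight $\omega y$ contributes the factor $\kappa(\omega^\ell X)$ to (3). The $r-1$ hubs of weights $\zeta_r^j\omega y$, $1\le j<r$, together contribute
$$\frac{\kappa((\omega^\ell X)^r)}{\kappa(\omega^\ell X)}\equiv\frac1{\kappa(\omega^\ell X)}\pmod{x^{k+1}}.$$
So, with finitely many hubs, the product in (3) can be made congruent to $\kappa(X)^{-J}\prod_{j=0}^{J-1}\kappa(\zeta^{j\ell}X)$ or to its reciprocal. Use the former for multigraphs and the latter for simple graphs.

When $J\mid\ell$, this product is 1. When $J\nmid\ell$, it is $H(X)$ for multigraphs and $H(-X)$ for simple graphs, where
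$$
H(X)=\frac{(1-X)^J}{1-X^J}=1+\frac{J\,q(X)}{1-X^J},\qquad q(X)=\frac{(1-X)^J-1+X^J}{J}=\sum_{j=0}^{J-1}q_jX^j\in\mathbb Z[X].
$$
Thus $[X^j]H=Jq_j$ for $j\ge1$, with subscripts read modulo $J$.

We have $q(1)=0$ and $q(\zeta)=(1-\zeta)^J/J$. The latter is a unit of $\mathbb Z[\zeta]$ times $1-\zeta$. Evaluation at $\zeta$ maps the ideal $(1-X)$ of $\mathbb Z[X]/(X^J-1)$ bijectively onto $(1-\zeta)\mathbb Z[\zeta]$, so $q$ generates that ideal. Equivalently, the cyclic shifts of $(q_j)$ generate all integer vectors with sum zero. Hence, for each $i_0\le d$, there are integers $c_a$ such that
$$
\sum_{a\bmod J}c_a\,q_{a-i}=I(i=i_0)\qquad(0\le i\le J-2). \tag{6}
$$

*The ordinary vertices.* We produce one term $\pm J\mu^\ell$ in degree $i_0$ at a time. Choose an unused even degree $a\ge2J$ and set $s_a=\omega\mu y^{i_0-a}$. For $J\nmid\ell$ and $i\le J-2$, this adds
$$J\,\omega^\ell\mu^\ell y^{\ell(i_0-i)}q_{a-i}$$
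to $\widetilde w_i(\ell)$, with an extra factor $(-1)^i$ in the simple model.

Every residue class modulo $J$ contains infinitely many available degrees. Taking one degree with $\omega=1$ gives a coefficient $+1$. Taking $J-1$ degrees in the same class, with $\omega=\zeta,\dots,\zeta^{J-1}$, gives a coefficient $-1$. So by (6), finitely many degrees produce exactly $\pm J\mu^\ell I(i=i_0)$, with either sign, in the range $J\nmid\ell$, $i\le J-2$.

All other contributions of these degrees have $i\ge J-1$ and are constant multiples of $\mu^\ell y^{\ell(i_0-i)}$. This includes the lengths with $J\mid\ell$, where the hub factor is 1 and only $i=a$ occurs. Since $i_0<J-1$, these contributions carry negative powers of $y$.

Produce all the terms $Jn_{i\nu}\mu_{i\nu}^\ell$ in this way, and set $s_2=v$. Besides the desired $v^\ell$ in degree 2, this last choice adds, for $J\nmid\ell$, fixed integer multiples of $J(vy)^\ell$ in degree 1 and of $J(vy^2)^\ell$ in degree 0. Cancel them by the same construction, with $\mu=vy$ and $\mu=vy^2$. The new error terms carry $y^{\ell(2-i)}$ with $i\ge J-1>2$. Let $k$ be the largest degree used, and set the unused $s_a$ to zero.

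Now, for $r\nmid\ell$, every $\widetilde w_i(\ell)$ is a polynomial in $1/y$. Its constant term vanishes for $i>d$, and equals $w_i(\ell)$ when $J\nmid\ell$. Applying Lemma 5.1 with the primes $r$ and $J$ gives
$$\mathcal L(w)=[y^0]\,\mathcal L(\widetilde w).$$
Each nonzero $s_a$ has positive degree in the variables other than $y$. The coefficients of the right side through degree $R$ therefore require $F$ only through degree $O(R)$, and Lemma 5.2 applies. ∎

### 5.4. Selecting edge orbits

Let $\pi_1,\dots,\pi_D$ be distinct odd primes, and let $\Gamma=\{\pi^P:P\in\mathbb N^D\}$. Fix signs $\epsilon_1,\dots,\epsilon_C\in\{\pm1\}$, and introduce variables $A_{\sigma,\lambda}$ for $1\le\sigma\le C$ and $\lambda\in\Gamma$.

For a positive integer $K$, let $\langle\cdot\rangle$ be the formal Gaussian expectation with covariances
$$\langle A_{\sigma,\lambda}A_{\sigma',\lambda'}\rangle=I(\sigma=\sigma',\lambda=\lambda')\,\epsilon_\sigma\lambda/K .$$
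That is, the expectation of a product of linear forms is the sum, over all pairings of the factors, of the product of the covariances (Wick's rule). Define polynomials $h_m$ by
$$
\sum_{m\ge0}h_m(A_\sigma;\ell)X^m=\exp\Bigl(\sum_{j\in\Gamma}A_{\sigma,j\ell}\frac{X^j}{j}\Bigr). \tag{7}
$$

**Lemma 5.4 (Gaussian series).** *Let*
$$V_\ell=\sum_\nu c_\nu\,\mu_\nu^\ell\prod_{\sigma=1}^Ch_{m_{\nu\sigma}}(A_\sigma;\ell)$$
*be a finite sum, with rational $c_\nu$ and nonconstant monomials $\mu_\nu$ in fixed variables that include $z$. For some positive integer $K$, the series*
$$[z^1]\log\Bigl\langle\exp\Bigl(K\sum_{\ell\in\Gamma}V_\ell/\ell\Bigr)\Bigr\rangle \tag{8}$$
*is accessible.*

*Proof.* *The weights.* Choose $m_*\ge1$ with $\sum_\sigma m_{\nu\sigma}\le m_*$ for all $\nu$, and put
$$
M_\sigma=1+2\pi_1\cdots\pi_D\bigl((m_*+1)^{C+1}+(m_*+1)^\sigma\bigr),\qquad i_\nu=\sum_\sigma M_\sigma m_{\nu\sigma}.
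$$
The $M_\sigma$ are distinct, odd, and prime to $\pi_1\cdots\pi_D$. The displayed expression is the only way to write $i_\nu$ as a nonnegative integer combination of them. Indeed, the large common term determines the number of summands, and expansion in base $m_*+1$ then determines the multiplicities.

Let $d=m_*M_C$, and let $J>d+1$ be prime. Let $\mathcal P$ be the set of primes at most $d$ other than $\pi_1,\dots,\pi_D$. Write $\operatorname{tag}(j)$ for the largest divisor of $j$ composed of primes in $\mathcal P$. With new variables $v$ and $\xi$, define
$$
w_i(\ell)=K\,I(\operatorname{tag}(\ell)=1)\sum_{\nu:\,i_\nu=i}c_\nu(\mu_\nu\xi^i)^\ell,
$$
$$
b(j)=v^j(1-e(j)),\qquad e(j)=\begin{cases}\epsilon_\sigma K\xi^{2j}/M_\sigma&\text{if }\operatorname{tag}(j)=M_\sigma,\\ K&\text{if }\operatorname{tag}(j)\notin\{M_1,\dots,M_C\}.\end{cases}
$$
Let $w^+$ be $w$ with $b(\ell)$ added to $w_2(\ell)$.

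By inclusion–exclusion, the indicator of a given tag is a finite integer combination of the functions $I(a\mid j)=a^{-1}\sum_{\omega^a=1}\omega^j$. So for sufficiently divisible $K$, the weights $w^+$ have the form required in Lemma 5.3, and $\mathcal L(w^+)$ is accessible. By Lemma 5.1 we may set $w_i(\ell)=0$ whenever $\ell$ has a prime factor exceeding $d$. Then $w$ is supported on $\Gamma$.

*Suppressing vertices of degree two.* Suppose for a moment that $w$ and $b$ are power sums of two sets of actual colours. Delete the components consisting only of $b$-coloured vertices; they contribute a factor independent of $w$. The other $b$-coloured vertices form paths whose ends are $w$-coloured. Apply Burnside's lemma to the $w$-coloured vertices alone.

The series for nonempty words in the $b$-colours, with each colour variable raised to the power $j$, is
$$\rho(j)=\frac{b(j)}{1-b(j)}.$$
For a path that returns to its starting vertex, words are taken up to reversal, and the simple model excludes words of length one. The corresponding series is
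$$
\rho_\circ(j)=\frac12\Bigl(\rho(j)+\frac{b(j)+b(2j)}{1-b(2j)}\Bigr)-I(\text{simple model})\,b(j).
$$
If all cycles of a permutation are odd, none of its powers reverses a pair of vertices. Its term in (2) is therefore changed only as follows:

- an orbit of $L$ pairs contributes $\kappa(X)\exp\bigl(\sum_{m\ge1}\rho(mL)X^m/m\bigr)$ in place of $\kappa(X)$;
- the loops on a cycle of length $\ell$ contribute $\kappa_0(X)\exp\bigl(\sum_{m\ge1}\rho_\circ(m\ell)X^m/m\bigr)$ in place of $\kappa_0(X)$.

The resulting identity holds for arbitrarily many colours. Power sums are algebraically independent, so it holds for arbitrary weights. For our weights, terms containing an even $w$-cycle vanish. The deleted factor does not involve $z$, so it does not affect $\mathcal L$.

*Evaluating at $v=1$.* Fix a monomial of degree at most $R$ in the original variables other than $z$, and put $R'=d(R+1)$. Its coefficient in $\mathcal L(w^+)$ is a polynomial of degree at most $R'$ in $\xi$, and of total degree at most $R'$ in the quantities $\rho(j),\rho_\circ(j)$ with $j\le R'$. Multiplication by $\prod_{j\le2R'}(1-b(j))^{R'}$ turns it into a polynomial in $v,\xi$ of degree $R^{O(1)}$. We compute this polynomial from the accessible series. Since $e(j)\ne0$, we can then evaluate the coefficient at $v=1$.

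*Setting $\xi=0$.* The factors $\xi^{i\ell}$ in $w$ amount to replacing $x_\alpha$ by $\xi^{\ell_\alpha}x_\alpha$. This multiplies $\rho(j)$ and $\rho_\circ(j)$ by $\xi^{2j}$. At $v=1$ both products are polynomials in $\xi$. Their constant terms are $\rho_*(j)$ and $\rho_*(j)/2$, where
$$\rho_*(j)=\begin{cases}\epsilon_\sigma M_\sigma/K&\text{if }\operatorname{tag}(j)=M_\sigma,\\0&\text{otherwise.}\end{cases}$$
For the second of these we used $1-b(2j)=K$, which holds because $\operatorname{tag}(2j)$ is even. The factors $\kappa$ and $\kappa_0$ become 1 at $\xi=0$. Since $gL=\ell_\alpha\ell_\beta$, the modified series (1) becomes
$$
\exp\Bigl(\sum_j\frac{\rho_*(j)}{2j}\Bigl(\sum_{\alpha:\,\ell_\alpha\mid j}\ell_\alpha x_\alpha^{j/\ell_\alpha}\Bigr)^2\Bigr). \tag{9}
$$
The diagonal terms combine the $(\ell_\alpha-1)/2$ orbits of pairs inside a cycle with the factor $1/2$ from its loops.

We extract only exponents at most $d$, so only the indices $j=M_\sigma\lambda$ with $\lambda\in\Gamma$ matter. For a linear form $Y$, Wick's rule gives $\langle e^Y\rangle=e^{\langle Y^2\rangle/2}$. Thus (9) may be replaced by
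$$
\Bigl\langle\prod_\alpha\prod_\sigma\exp\Bigl(\sum_{j\in\Gamma}A_{\sigma,j\ell_\alpha}\frac{x_\alpha^{M_\sigma j}}{j}\Bigr)\Bigr\rangle .
$$
Because $i_\nu$ has a unique representation, the coefficient of $x_\alpha^{i_\nu}$ in the factor for cycle $\alpha$ is $\prod_\sigma h_{m_{\nu\sigma}}(A_\sigma;\ell_\alpha)$. Substituting in (2), the value of $\mathcal L(w^+)$ at $v=1$, $\xi=0$ is (8). ∎

### 5.5. Tilings

A *tile* is a $D$-dimensional cube with a lower and an upper face in each direction. Each face is blank or carries a label. We consider finite sets of tiles with two properties.

- **(T1)** Each label is used in only one direction, and the labels on a tile are distinct.
- **(T2)** A label in direction $\delta$ records which faces of its tile in the other directions are blank.

A *tiling* of a box $\mathcal B=\prod_\delta\{0,\dots,L_\delta\}$ places one tile at each point. The boundary faces must be blank, and faces that meet must carry the same label. Give each tile $\tau$ a nonconstant monomial $\mu_\tau$. This monomial contains $z$, to the first power, exactly when all lower faces of $\tau$ are blank. Call such a tile a *source*.

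**Lemma 5.5 (Tilings).** *The series*
$$
[z^1]\sum_{\mathcal B}c_{\mathcal B}\sum_{\text{tilings }\tau\text{ of }\mathcal B}\ \prod_{P\in\mathcal B}\mu_{\tau(P)}^{\pi^P} \tag{10}
$$
*is accessible, for certain positive rationals $c_{\mathcal B}$ computable in time polynomial in $|\mathcal B|$.*

*Proof.* For a label $e$ in direction $\delta$, write $\pi(e)=\pi_\delta$. In Lemma 5.4, use indices $\sigma=(e,\nu,\pm)$ with $1\le\nu\le\pi(e)$, and let $\epsilon_\sigma$ be the indicated sign. Put
$$
U_{e,\nu,\lambda}=A_{(e,\nu,+),\lambda}+A_{(e,\nu,-),\lambda},\qquad
Y_{e,\lambda}=\sum_\nu\frac\nu2\bigl(A_{(e,\nu,+),\lambda}-A_{(e,\nu,-),\lambda}\bigr).
$$
The only nonzero covariances among these forms are $\langle U_{e,\nu,\lambda}Y_{e,\lambda}\rangle=\nu\lambda/K$. Expectations depend only on covariances. So inside an expectation of a polynomial in these forms, we may replace $U_{e,\nu,\lambda}$ by $\nu U_{e,\lambda}$, where the only nonzero covariances are now $\langle U_{e,\lambda}Y_{e,\lambda}\rangle=\lambda/K$.

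By (7), $h_{\pi(e)}(\nu U_e;\ell)$ is a polynomial in $\nu$ of degree at most $\pi(e)$. Its constant term is zero, and its linear coefficient is $U_{e,\pi(e)\ell}/\pi(e)$. Interpolation therefore gives rationals $\beta_{e\nu}$, independent of $\ell$, such that the replacement turns
$$\sum_\nu\beta_{e\nu}\,h_{\pi(e)}(U_{e,\nu};\ell)\qquad\text{into}\qquad U_{e,\pi(e)\ell}.$$

Moreover, $h_m(A+A';\ell)=\sum_jh_j(A;\ell)h_{m-j}(A';\ell)$ and $h_1(A_\sigma;\ell)=A_{\sigma,\ell}$. By (T1), different faces of a tile use disjoint sets of indices $\sigma$. Consequently there is a $V_\ell$ of the form allowed in Lemma 5.4 which, after the replacement, equals
$$
\sum_\tau\mu_\tau^\ell\prod_{e\text{ on a lower face of }\tau}Y_{e,\ell}\prod_{e\text{ on an upper face of }\tau}U_{e,\pi(e)\ell}.
$$

Expand the expectation in (8) by Wick's rule. A nonzero term is a finite collection of tiles placed at points of $\mathbb N^D$, possibly several at one point, together with a perfect matching of their labelled faces. An upper face in direction $\delta$ at $P$ is matched to an equally labelled lower face at $P+\mathbf e_\delta$.

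Following matched lower faces from any tile leads to a source. Thus the expectation equals 1 at $z=0$, and taking its logarithm does not change the coefficient of $z^1$. A source at $P$ contributes $z^{\pi^P}$. So a term in that coefficient has exactly one source, located at the origin. We claim that the term is a tiling of a box.

First, a tile at $P$ has a blank lower face in direction $\delta$ if and only if $P_\delta=0$. If $P_\delta=0$, there is nothing to match that face with. Conversely, by (T2) a blank lower face persists along any descent to the source, so the descent never moves in direction $\delta$.

It follows that the origin holds exactly one tile. If $P_\delta>0$, the matching sends the tiles at $P$ injectively to tiles at $P-\mathbf e_\delta$. By induction each point holds at most one tile, and the occupied set is closed downwards.

Let $L_\delta\mathbf e_\delta$ be the last occupied point on axis $\delta$. By (T2), the tile at $P$ has a blank upper face in direction $\delta$ exactly when the tile at $P_\delta\mathbf e_\delta$ does, that is, when $P_\delta=L_\delta$. The occupied set is therefore a box, which proves the claim.

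Conversely, each tiling has exactly one matching. The orderings of its tiles cancel the factorial in the exponential. Its coefficient is
$$
c_{\mathcal B}=\prod_{P\in\mathcal B}\Biggl(\frac K{\pi^P}\prod_{\delta:\,P_\delta>0}\frac{\pi^P}K\Biggr).
$$
Hence (8) equals (10). ∎

*Proof of Theorem 3.1.* Choose a nondeterministic Turing machine, with a single one-way infinite tape, that has $f(\chi)$ accepting computations on the binary input $\chi$. Choose an integer $a$ such that it halts in fewer than $W^a$ steps whenever $W=|\chi|\ge2$. Shorter inputs are handled by a table. A halted machine idles.

Record a computation in a $W^a\times W^a$ array, with one row per time step. Each cell holds its symbol and, if the head is present, the state and the chosen transition. A side edge carries a state and a direction if the head crosses it, and carries nothing otherwise. A cell sends such a signal only when it holds the head. The top edge of a cell carries the resulting symbol and state.

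No signal may cross the boundary. The bottom row has bits in its first $W$ cells, empty tape elsewhere, and the head in its initial state at cell 0. Any head in the top row must be accepting. With $\chi$ in the bottom row, these edge-matching arrays correspond bijectively to the accepting computations.

We now fold the array into $\mathcal B=\{0,\dots,W-1\}^{2a}$, so $D=2a$. Order $\{0,\dots,W-1\}^a$ along the usual back-and-forth path from the origin. On this path, a coordinate travels upwards when the sum of the later coordinates is even, and downwards otherwise. Each step moves the first coordinate that is able to move. Consecutive points are adjacent, and the first $W$ points form the first axis. Use one copy of this order for tape position and another for time.

Define the *type* of a point to record, for each coordinate, its parity and whether it equals $0$ or $W-1$. The type determines which faces lead to neighbouring cells of the array. It also determines whether the cell lies on the boundary of the array or holds an input bit.

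A tile consists of a type and a legal cell content. Its blank faces are those that the type places on the boundary of the box. A label in direction $\delta$ records:

- the direction $\delta$ and the type in the other directions;
- the parity of coordinate $\delta$ at the upper of the two points sharing the face;
- the data on the corresponding edge of the array, if there is one.

This is a finite tile set, independent of $W$, and it satisfies (T1) and (T2). In a tiling of $\mathcal B$ the types are forced to be correct, starting from the lower boundary. So the tilings are exactly the folded arrays.

Give each tile the monomial $t_0$. Multiply it by $z$ for a source, by $t_1$ if all upper faces are blank, and by $t_2$ if the tile holds an input bit equal to 1. In (10), the exponent of $t_1$ determines the box, by unique factorization. The exponent of $t_2$ then determines the input, by expansion in base $\pi_1$. Hence the coefficient of
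$$
t_0^{\sum_{P\in\mathcal B}\pi^P}\;t_1^{(\pi_1\cdots\pi_D)^{W-1}}\;t_2^{\sum_{j=0}^{W-1}\chi_j\pi_1^j}
$$
is $c_{\mathcal B}f(\chi)$. This monomial has degree $2^{O(W)}$, so Lemma 5.5 computes $f(\chi)$ within the stated bounds. For (A) and (B), every query counts multigraphs, and so has all column sums equal to 2. ∎

## 6. Computation time

Here we prove Theorem 3.2. We factor Burnside's sum into pieces, each involving only $(\log n)^{O(1)}$ cycle lengths, and then express the coefficients of each piece through a #P function.

It is convenient to treat all four problems together. Consider loopless graphs whose vertices have types from a fixed finite set, and count them up to isomorphisms that preserve types. Each pair of types has an edge series $\kappa_{\tau\tau'}\in\{1,\,1+x,\,1/(1-x)\}$. At most $k$ *exceptional* vertices have degree greater than $k$.

Matrices are the case of two types, rows and columns, with no edges inside a type. Simple graphs use one type. For isomers the types are the elements, and the connected counts are recovered in polynomial time by inverting the multiset construction. We may assume $n\ge k\ge2$.

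Average over the at most $k!$ permutations of the exceptional vertices that preserve types and degrees. Fix one of them, and mark the degrees of its cycles by variables $\mathbf y$. Let $t_{\tau,a}$ mark the other vertices of type $\tau$ and degree $a$. By (1) and (2), we need one coefficient, of total degree at most $n$, of $\Phi(\mathbf y)Z(\mathbf t,\mathbf y)$. Here $\Phi$ is the explicit factor for the exceptional cycles alone, and $Z$ is the sum over the remaining cycles.

For lists of variables $\boldsymbol\theta,\bar{\boldsymbol\theta}$, define a linear functional by
$$\mathcal E\bigl(\boldsymbol\theta^{\mathbf e}\bar{\boldsymbol\theta}^{\mathbf e'}\bigr)=I(\mathbf e=\mathbf e')\prod_ie_i!.$$

**Lemma 6.1 (Factorization).** *Through degree $n$, we have $Z=\prod_u\mathcal E(\exp S_u)$, where $u\le n$ ranges over the positive integers with no prime factor at most $k$. Each $S_u$ is a sum of $(\log n)^{O(1)}$ monomials with rational coefficients, computable in time $(\log n)^{O(1)}$. The denominators have no prime factor exceeding $n$. Each monomial is either quadratic in $\bar{\boldsymbol\theta}$ alone, or has positive degree in $\mathbf t$, degree at most $k$ in $\boldsymbol\theta$, and no factor from $\bar{\boldsymbol\theta}$.*

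*Proof.* Work modulo $x_\alpha^{k+1}$ for every nonexceptional cycle $\alpha$. Let $P_{\tau,\ell,j}$ be the sum of $x_\alpha^j$ over such cycles of type $\tau$ and length $\ell$. Write $\log\kappa_{\tau\tau'}(x)=\sum_m\kappa_{\tau\tau'm}x^m$, and put
$$
Q(\mathbf P)=\frac12\sum_{\tau,\ell,\tau',\ell',m}\gcd(\ell,\ell')\,\kappa_{\tau\tau'm}\,P_{\tau,\ell,mL/\ell}\,P_{\tau',\ell',mL/\ell'},
$$
where $L=\operatorname{lcm}(\ell,\ell')$ and terms with a last subscript exceeding $k$ are omitted. The product over pairs of these cycles in (1) equals
$$e^{Q(\mathbf P)}\prod_\alpha\kappa_{\tau_\alpha\tau_\alpha}(x_\alpha^2)^{-\ell_\alpha/2}.$$
For each cycle, collect this last factor, its own factors in (1), and its interactions with the exceptional cycles into a series $\psi_{\tau,\ell}(x,\mathbf y)$. This series has boundedly many terms modulo $x^{k+1}$.

Since $e^{Q(\mathbf P)}=\mathcal E\bigl(e^{Q(\bar{\boldsymbol\theta})+\boldsymbol\theta\cdot\mathbf P}\bigr)$, equation (2) gives
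$$
Z=\mathcal E\exp\Bigl(Q(\bar{\boldsymbol\theta})+\sum_{\tau,\ell,a}\frac{t_{\tau,a}^\ell}{\ell}\,[x^a]\,\psi_{\tau,\ell}(x,\mathbf y)\exp\sum_{j=1}^k\theta_{\tau,\ell,j}x^j\Bigr).
$$
Only lengths $\ell\le n$ matter. The form $Q$ joins $\ell$ and $\ell'$ only if $L/\ell$ and $L/\ell'$ are both at most $k$. In that case, removing all prime factors at most $k$ from $\ell$ and from $\ell'$ leaves the same integer $u$. The expression therefore factors over $u$. Each $u$ has at most $(1+\log_2n)^k$ associated lengths, and the remaining assertions follow from the formula. ∎

*Proof of Theorem 3.2.* The required count has $n^{O(1)}$ bits. By the Chinese remainder theorem, it suffices to compute it modulo polynomially many primes $p$ with $(k+1)n+1<p\le n^{O(1)}$. The number of variables $\mathbf t,\mathbf y$ is fixed, so the factors in Lemma 6.1 can be multiplied in polynomial time. It remains to compute one coefficient of $\mathcal E(\exp S_u)$ modulo $p$.

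Let $c_\nu$ be the coefficients of the monomials of $S_u$, and let $T$ be the number of variables $\theta_i$ associated with $u$. The desired coefficient is
$$
\sum_{\mathbf m}\ \prod_\nu\frac{c_\nu^{m_\nu}}{m_\nu!}\ \prod_{i=1}^Te_i!. \tag{11}
$$
Here $\mathbf m$ ranges over the multiplicity vectors that give the required monomial in $\mathbf t,\mathbf y$ and a common exponent vector $\mathbf e$ for $\boldsymbol\theta$ and $\bar{\boldsymbol\theta}$. By Lemma 6.1, $e=|\mathbf e|\le kn$ and $m=|\mathbf m|\le(k+1)n$. Each $\mathbf m$ has a description of length $(\log n)^{O(1)}$. The factorials in (11) are not known to be computable modulo $p$ in that time, so we replace them by further sums.

For the denominators, write $1/\prod_\nu m_\nu!$ as $1/m!$ times a product of binomial coefficients, one for each $\nu$. Use
$$
\binom ab\equiv-\sum_{x\in\mathbb F_p^*}(1+x)^ax^{-b}\pmod p\qquad(0\le b\le a<p-1). \tag{12}
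$$

For the numerators, recall that $(1-X)^{j+1}\sum_{x\ge0}x^jX^x$ is a polynomial of degree at most $j$ whose value at $X=1$ is $j!$, with the convention $0^0=1$. Multiply these polynomials for $j=e_1,\dots,e_T$, and sum the coefficients through degree $e$. This gives
$$
\prod_{i=1}^Te_i!=\sum_{s=0}^e(-1)^{e-s}\binom{e+T-1}{e-s}\sum_{\substack{\mathbf x\in\mathbb N^T\\|\mathbf x|=s}}\ \prod_{i=1}^Tx_i^{e_i}. \tag{13}
$$

Substitute (12) and (13) in (11), and group the terms by $(m,e,s)$. There are polynomially many groups. The factor $(-1)^{e-s}\binom{e+T-1}{e-s}/m!$ is common to a group and can be computed directly modulo $p$.

What remains in a group is a sum over $\mathbf m$, $\mathbf x$, and the field elements introduced by (12). Together these occupy $(\log n)^{O(1)}$ bits. The constraints can be checked, and the summand computed modulo $p$ by repeated squaring, in time $(\log n)^{O(1)}$. Represent each summand by an integer in $\{0,\dots,p-1\}$.

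The sum of these integers is then a #P function of $n,u,p,m,e,s$, the required exponents of $\mathbf t,\mathbf y$, and the types and lengths of the exceptional cycles. Written in binary, this input has length $O(\log n)$. ∎
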